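# A Short Proof of the Existence of a Saddle Point of the p-th Power Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sun showed that the p-th power formulation of a nonconvex program with positive, twice differentiable data on a compact set has a global saddle point for all large p. They assume a unique global solution, first- and second-order conditions and local convexity of the set at that solution, and a separation condition on the constraints with zero multipliers. We give a short, self-contained proof of their theorem. It uses one sequence of points and one Taylor expansion, and needs neither a local saddle point theorem nor a division into cases. The same proof allows the separation condition to be weakened.

**Key words:** Nonconvex programming, Global saddle point, p-th power Lagrangian, Second-order sufficient condition

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be twice differentiable functions that are positive on $X$, and let $b_1,\dots,b_m>0$. We study the problem

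$$\min\{f(x)\mid g_j(x)\le b_j,\ j=1,\dots,m,\ x\in X\}. \tag{1}$$

Without convexity, the Lagrangian of (1) may have no saddle point, and dual methods may then fail. Raising the objective and both sides of each constraint to a power $p\ge1$ leaves the solutions unchanged but replaces the Lagrangian by

$$L_p(x,\mu)=[f(x)]^p+\sum_{j=1}^m\mu_j\{[g_j(x)]^p-b_j^p\}. \tag{2}$$

Li (1995) introduced this transformation to produce local saddle points, and Xu (1997) weakened the hypotheses. Li and Sun (2001, Theorem 2.2) gave conditions under which the saddle point is global. Their proof quotes Xu's theorem to handle a ball around the solution. It then divides the rest of $X$ into three regions and estimates $L_p$ on each.

Related existence results are given by Rockafellar (1974), Sun, Li and McKinnon (2005), and Wu and Luo (2012). Dolgopolik (2018, 2025) has turned the passage from local to global saddle points into a general localization principle for augmented Lagrangians. That approach also has two stages: a local saddle point is obtained from optimality conditions, and a separate argument makes it global.

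This paper proves the theorem of Li and Sun, under their hypotheses, in one stage. After scaling, $L_p$ is monotone in $p$. If the theorem failed, a single sequence would therefore witness the failure for every exponent. Its limit point and its limiting direction each satisfy an inequality for all $p$, and these two inequalities contradict the hypotheses.

The ingredients are classical. Monotonicity in the parameter is assumption (A4) of Dolgopolik (2018), whose Example 8 notes it for p-th power constraint terms. We use it as in the usual proof of Dini's theorem. Limiting directions are the standard tool for second-order sufficiency (Fiacco and McCormick, 1968; Hestenes, 1975). Letting a large parameter force a sum of squares to vanish is the idea behind the Finsler–Debreu lemma (see Debreu, 1952). Our contribution is to combine these ideas so that no intermediate theorem is needed.

## 2. Existence of a Saddle Point

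Fix a global solution $x^*$ of (1), and let $T(x^*)$ be the tangent cone of $X$ at $x^*$. The standing assumption of Li and Sun is the following.

ASSUMPTION 2.1

(a) Some $\lambda^*\in\mathbb R^m_+$ satisfies $\sum_{j=1}^m\lambda_j^*[g_j(x^*)-b_j]=0$ and

$$\Big[\nabla f(x^*)+\sum_{j=1}^m\lambda_j^*\nabla g_j(x^*)\Big]^Td\ge0,\qquad \forall d\in T(x^*).$$

(b) Put $J=\{j\in\{1,\dots,m\}\mid\lambda_j^*>0\}$ and $H=\nabla^2f(x^*)+\sum_{j\in J}\lambda_j^*\nabla^2g_j(x^*)$. Then $d^THd>0$ for every nonzero $d\in T(x^*)$ orthogonal to $\nabla f(x^*)$ and to all $\nabla g_j(x^*)$, $j\in J$.

(c) The intersection of $X$ with some ball centered at $x^*$ is convex.

The cone $T(x^*)$ is closed, and by (c) it contains $x-x^*$ for all $x\in X$ near $x^*$. The multiplier $\mu_p^*\in\mathbb R^m_+$ for (2) is defined by

$$(\mu_p^*)_j=\lambda_j^*\,[f(x^*)/g_j(x^*)]^{p-1},\qquad j=1,\dots,m.$$

To treat the objective like a constraint, set

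$$g_0=f,\qquad b_0=f(x^*),\qquad \lambda_0^*=1,\qquad I=\{0\}\cup J.$$

By (a) and the feasibility of $x^*$, we have $g_j(x^*)=b_j$ for all $j\in I$.

THEOREM 2.1 (Li and Sun, 2001, Theorem 2.2) *In addition to Assumption 2.1, suppose that*

(i) *problem (1) has no global solution other than $x^*$;*

(ii) *there are $\epsilon_0,\epsilon_1>0$ such that $f(x)>f(x^*)+\epsilon_0$ whenever $x\in X$ satisfies $g_j(x)\le b_j+\epsilon_1$ for all $j\in J$ and $g_i(x)>b_i$ for some $i\in\{1,\dots,m\}\setminus J$.*

*Then there is a $q\ge1$ such that, for every real $p\ge q$,*

$$L_p(x^*,\mu)\le L_p(x^*,\mu_p^*)\le L_p(x,\mu_p^*),\qquad\forall x\in X,\ \mu\in\mathbb R^m_+. \tag{3}$$

*Proof.* If $x\in X$ satisfies $g_j(x)\le b_j$ for all $j\in I$, then $x$ is feasible by (ii), and so $x=x^*$ by (i). Thus

$$\{x\in X\mid g_j(x)\le b_j,\ j\in I\}=\{x^*\}. \tag{4}$$

The first inequality in (3) holds because $L_p(x^*,\mu)\le b_0^p=L_p(x^*,\mu_p^*)$. For the second, define

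$$\Phi_p(x)=\frac{L_p(x,\mu_p^*)-L_p(x^*,\mu_p^*)}{p\,b_0^{p-1}}=\sum_{j\in I}\lambda_j^*\int_{b_j}^{g_j(x)}(s/b_j)^{p-1}\,ds. \tag{5}$$

Each integral is nondecreasing in $p$. Indeed, the integrand increases with $p$ for $s>b_j$, and it decreases for $s<b_j$, where the integration runs backwards. It is therefore enough to find one $q\ge1$ with $\Phi_q>0$ on $X\setminus\{x^*\}$.

Suppose there is none. For each positive integer $k$, choose $x_k\in X\setminus\{x^*\}$ with $\Phi_k(x_k)\le0$. By monotonicity,

$$\Phi_p(x_k)\le0\qquad\text{whenever }k\ge p\ge1. \tag{6}$$

Write $x_k=x^*+t_kd_k$ with $t_k>0$ and $\|d_k\|=1$. From now on, $k\to\infty$ along a subsequence on which $x_k\to\bar x\in X$ and $d_k\to d$. Neither $\bar x$ nor the unit vector $d$ depends on $p$.

*The limit point.* For each fixed $p\ge1$, (6) and continuity give $\Phi_p(\bar x)\le0$, that is,

$$\sum_{j\in I}\lambda_j^*b_j\,[g_j(\bar x)/b_j]^p\le\sum_{j\in I}\lambda_j^*b_j. \tag{7}$$

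All terms are positive and $p$ is arbitrary, so $g_j(\bar x)\le b_j$ for every $j\in I$. By (4), $\bar x=x^*$. Hence $t_k\to0$, and (c) shows that $T(x^*)$ contains $d_k$ for large $k$, and therefore contains $d$.

*The limiting direction.* Again fix $p\ge1$. Since $\Phi_p(x^*)=0$, Taylor's formula and (6) give, for large $k$,

$$0\ge\Phi_p(x_k)=t_k\nabla\Phi_p(x^*)^Td_k+\tfrac12t_k^2\,d_k^T\nabla^2\Phi_p(x^*)d_k+o(t_k^2).$$

By (5), $\nabla\Phi_p(x)=\sum_{j\in I}\lambda_j^*[g_j(x)/b_j]^{p-1}\nabla g_j(x)$, so the linear term is nonnegative by (a). Dropping it, dividing by $t_k^2/2$ and letting $k\to\infty$, we obtain

$$0\ge d^T\nabla^2\Phi_p(x^*)d=d^THd+(p-1)\sum_{j\in I}\frac{\lambda_j^*}{b_j}\,[\nabla g_j(x^*)^Td]^2. \tag{8}$$

Since $p$ is arbitrary, $\nabla g_j(x^*)^Td=0$ for every $j\in I$, and $d^THd\le0$. This contradicts (b). ∎

Conditions (i) and (ii) were used only to obtain (4), which is condition (25) of Li and Sun (2001). The proof also gives strict inequality away from $x^*$. For this stronger conclusion, (4) is necessary as well as sufficient.

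PROPOSITION 2.1 *Let Assumption 2.1 hold. If (4) holds, then for all large $p$, (3) holds and $x^*$ is the only minimizer of $L_p(\cdot,\mu_p^*)$ on $X$. Conversely, if $x^*$ is the only minimizer for some $p\ge1$, then (4) holds.*

*Proof.* The first statement was proved above. For the converse, (5) shows that $\Phi_p(x)\le0$ at every point $x$ of the set on the left of (4). If $x^*$ is the only minimizer, this forces $x=x^*$. ∎

The local theorem of Xu (1997), in the form quoted by Li and Sun, comes out of the same argument.

COROLLARY 2.1 *Under Assumption 2.1 alone, there is a $q\ge1$ such that the inequalities in (3) hold for all $p\ge q$, all $\mu\in\mathbb R^m_+$ and all $x\in X$ with $\|x-x^*\|\le1/q$.*

*Proof.* Otherwise, by monotonicity, the points $x_k$ in (6) can be chosen with $0<\|x_k-x^*\|\le1/k$. Then $\bar x=x^*$ without any use of (4), and (8) again contradicts (b). ∎

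## 3. Illustrative Example

The next example shows that (4) is strictly weaker than (i) and (ii) together.

EXAMPLE 3.1 With $x=(u,v)^T$ and $X=[-1,1]^2$, take

$$f(x)=2-u-\tfrac12u^2+v^2,\qquad g_1(x)=2+u,\qquad g_2(x)=2+v,\qquad b_1=b_2=2.$$

All three functions are positive on $X$. Put $r=u+u^2/2$, so that $f=2-r+v^2$. Since $r<0$ for $-1\le u<0$, the origin is the only point of $X$ with $f\le2$ and $g_1\le2$. Thus $x^*=0$ is the unique global solution.

Assumption 2.1 holds with $\lambda^*=(1,0)^T$, because $H=\operatorname{diag}(-1,2)$ is positive definite on the $v$-axis. Here $J=\{1\}$, so (4) holds. Condition (ii) fails: the points $(0,v)^T$ with $v>0$ satisfy the first constraint and violate the second, while $f(0,v)\to f(x^*)$ as $v\to0$.

The ordinary Lagrangian has no saddle point. Stationarity at $x^*$ would force the multiplier to be $\lambda^*$, and $L_1(x,\lambda^*)=2-u^2/2+v^2$ is not minimized at the origin.

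Proposition 2.1 nevertheless gives a saddle point for large $p$, with $\mu_p^*=(1,0)^T$. In fact, $r^2\ge u^2/4$ and $r\le3/2$ on $X$, so

$$L_3(x,\mu_3^*)-L_3(x^*,\mu_3^*)\ge(2-r)^3+(2+u)^3-16=r^2(6-r)+u^3\ge u^2/8.$$

By the monotonicity of (5), inequality (3) holds for every $p\ge3$.

## 4. Final Remarks

A proof in two stages needs a neighborhood of $x^*$ on which (3) holds for all large $p$, and then an argument for the points outside it. The proof of Theorem 2.1 constructs no such neighborhood, and it never has to find a $p$ for which the Hessian is positive definite on $T(x^*)$. Because $k\to\infty$ before $p\to\infty$, the Taylor remainder need not be uniform in $p$. Inequality (7) replaces the distance estimate and the three cases of Li and Sun, and inequality (8) replaces their appeal to Xu's theorem. This comparison concerns their proof and the localization scheme. The other papers in Section 1 are cited for their results and ideas, without a line-by-line comparison of proofs.

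Proposition 2.1 of Li and Sun (2001) states that (4) implies (i) and (ii). Example 3.1 shows that (ii) need not follow when a constraint with zero multiplier is active at $x^*$. This does not affect their main theorem. The consequence they intended, that (4) and Assumption 2.1 give a global saddle point for large $p$, is true by Proposition 2.1 of the present paper.
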